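# Convergence rates for stationary points of smoothly penalized elliptic MPECs under a source condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Hintermüller and Kopacka proved that stationary points of their smooth penalty approximation of the control-constrained obstacle control problem accumulate at $\mathcal E$-almost C-stationary points, with weakly convergent multipliers and no rate. We strengthen this theorem for a bounded source term, Lipschitz coefficients, and limits whose multipliers satisfy a source condition. The limit is then strongly stationary and the multipliers converge strongly. If the limit is also nondegenerate, for instance a minimizer with quadratic growth, all nearby stationary points have state error $O(\sigma|\log\sigma|^{1/2})$ in the maximum norm, where $\sigma$ is the width of the penalty. Under a regular free boundary hypothesis the source condition holds and the control error is $O(\sigma^{3/4})$. With $C^{1,1}$ leading coefficients and constant nonzero control bounds, the state error is then $O(\sigma)$. Both exponents are optimal. Without the source condition the known exponent $1/2$ cannot be improved.

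**Keywords** Constrained optimal control · Obstacle problem · MPEC · Penalty method · Source condition · Convergence rates

## 1 Introduction and problem formulation

We consider the problem $(\mathcal P)$:

$$
\begin{aligned}
\min\quad & J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{over } y\in K,\ u\in U_{ad},\\
\text{s.t.}\quad & a(y,v-y)\ge (f+u,v-y)\quad\forall v\in K .
\end{aligned}
$$

The bounded domain $\Omega\subset\mathbb R^n$, $n\le3$, is convex and polygonal or of class $C^{1,1}$. We put $V=H_0^1(\Omega)$ and $K=\{v\in V:v\ge0\}$. Unmarked norms and scalar products are those of $L^2(\Omega)$. The data satisfy $\nu>0$, $y_d\in L^2(\Omega)$ and $f\in L^\infty(\Omega)$. The set $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ has measurable bounds $-\infty\le u_a<u_b\le\infty$ and contains a bounded function. We write $P$ for the pointwise projection onto $[u_a,u_b]$. The form

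$$
a(v,w)=\langle Av,w\rangle=\int_\Omega\Big(\sum_{i,j}a_{ij}\partial_jv\,\partial_iw+\sum_ib_i\partial_iv\,w+a_0vw\Big)dx
$$

is coercive on $V$ and has ellipticity constant $\gamma>0$. The coefficients $a_{ij}=a_{ji}$ and $b_i$ are Lipschitz, and $0\le a_0\in L^\infty(\Omega)$.

Hintermüller and Kopacka [6] replace the variational inequality by $Ay-\alpha^{-1}\max_\varepsilon(0,-y)=u+f$, where $\max_\varepsilon$ is a smoothed maximum. Their main result [6, Theorem 3.4] says that stationary points of the penalized problems have a subsequence converging to an $\mathcal E$-almost C-stationary point of $(\mathcal P)$. The adjoint states and multipliers converge weakly, and no rate is proved. The experiments in [6, Sect. 5.3] indicate a state error of order $\alpha$ if $\varepsilon/\alpha\to0$, and of order $\alpha^{1/2}$ if $\varepsilon$ is fixed.

For a closely related scheme, Schiela and D. Wachsmuth [13] proved C-stationarity and a control error of order $\alpha^{1/2}$ for local solutions with quadratic growth. They also found their rates to be sharp. Alphonse and G. Wachsmuth [1] showed that weak limits of the penalized derivatives lie in the Bouligand differential characterized in [12]. Strong convergence of penalized adjoints is studied in shape optimization in [9]. We know of no proof of the first-order state error seen in [6].

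We obtain this order under a *source condition*. It asks that, up to controlled remainders, the limiting multipliers are the derivatives of the state and the slack variable along a vector field. The results are expressed in the width $\sigma$ of the penalty, which is comparable to $\alpha$ when $\varepsilon\le4\alpha$.

* Under the source condition the limit is strongly stationary and the multipliers converge strongly. At a nondegenerate limit the state error is $O(\sigma|\log\sigma|^{1/2})$ (Theorem 3.5). As in [6], this covers all nearby stationary points, whether or not they are minimizers.
* The source condition holds at regular free boundaries in the sense of Assumption 4.1. At a nondegenerate limit the control error is then $O(\sigma^{3/4})$. With $a_{ij}\in C^{1,1}$ and constant nonzero bounds, the state error is $O(\sigma)$. Both exponents are optimal (Theorem 4.3 and Remark 3.6).
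* The test problem of [6, Sect. 5.3] satisfies our hypotheses, and both observed orders follow (Example 5.1).

Our standing assumptions on $f$, $a_{ij}$, $b_i$ and $U_{ad}$ are somewhat stronger than those of [6]. The source condition is a real restriction: Example 5.3 shows that the faster rates can fail without it.

Section 2 studies the penalization error for a fixed control. Section 3 proves the main theorem, Sect. 4 treats regular free boundaries, and Sect. 5 gives examples. One proof is deferred to the Appendix.

## 2 Penalization of the variational inequality

Let $S(u)$ be the solution of the variational inequality and $\Xi(u)=AS(u)-u-f$ its slack variable. We use the following standard facts [5, 7, 10].

**(S1)** For $u\in L^2(\Omega)$ we have $S(u)\in H^2(\Omega)$ and $\Xi(u)=-(u+f)\chi_{\{S(u)=0\}}\ge0$. Moreover, $S(u)$ is the smallest $\zeta\in H^1(\Omega)$ with $\zeta\ge0$ and $A\zeta\ge u+f$. The map $S$ is Lipschitz from $V^*$ to $V$ and from $L^2$ to $L^\infty$.

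**(S2)** (Mignot) If $\tau\downarrow0$ and $h_\tau\to h$ in $V^*$, then $(S(u+\tau h_\tau)-S(u))/\tau$ converges in $V$ to $z=S'(u;h)$, and $a(z,z)=\langle h,z\rangle$.

**(L)** For $0\le m\in L^\infty(\Omega)$, the operators $L=A+m$ and $L^*$ obey the comparison principle, and $L^{-1}m\le1$. Their inverses are bounded from $L^2$ to $V\cap L^\infty$, uniformly in $m$.

Let $w=L^{-1}\phi$. Testing with approximations of $\operatorname{sign}w$, and noting that $A^*-A$ has order one, we also obtain

$$
\|mw\|_{L^1}+\|A^*w\|_{L^1}+\|L^*w\|\le C\|\phi\|\quad\text{uniformly in }m. \tag{2.1}
$$

**Definition 2.1** A *penalty of width* $\sigma\in(0,\frac13]$ is a concave, nondecreasing, Lipschitz function $\beta\in C^1(\mathbb R)$ with

$$
\beta=0\ \text{ on }[\sigma,\infty),\qquad \beta(-\sigma)\le-1\le\beta(0),\qquad \sigma\beta'\le8(1-\beta).
$$

We write $S_\beta(u)$ for the solution $y\in V\cap H^2(\Omega)$ of $Ay+\beta(y)=u+f$.

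The penalties of [6] have the form $\beta(s)=-g(-s)/\alpha$.

* For the global smoothings $\max^g_\varepsilon$ and $\max^G_\varepsilon$, we have $g(r)=0$ for $r\le0$ and $g(r)=r-\varepsilon/2$ for $r\ge\varepsilon$. In between, $g(r)$ equals $r^2/(2\varepsilon)$ and $r^3/\varepsilon^2-r^4/(2\varepsilon^3)$, respectively.
* For the local smoothing $\max^l_\varepsilon$, we have $g(r)=(r+\varepsilon)^2/(4\varepsilon)$ for $|r|<\varepsilon$ and $g(r)=r^+$ otherwise.

For small $\alpha$ their widths can be taken as

$$
\sigma^g=2\alpha+(2\alpha\varepsilon)^{1/2},\qquad \sigma^G=2\alpha+(2\alpha\varepsilon^2)^{1/3},\qquad \sigma^l=4\alpha\ \ (\text{if }\varepsilon\le4\alpha). \tag{2.2}
$$

The last case is immediate. In the first two, with $k=2$ and $k=3$, we have $g(r)\ge\frac12\min(r,r^k\varepsilon^{1-k})$ for $r\ge0$ and $g'\le\min(1,k(2g/\varepsilon)^{1-1/k})$. Hence $g(\sigma)\ge\alpha$ and $\sigma\beta'\le2+2k|\beta|^{1-1/k}$. All parameter choices in [6, Assumption 2.1] are thus covered for small $\alpha$.

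From now on the constants $C,c>0$ are independent of $\beta$ and $\sigma$. In identities between functions, $O(\sigma)$ refers to the maximum norm. In the next two lemmas we assume $\|u+f\|_\infty\le M$ with $M\ge1$, allow constants to depend on $M$, and put

$$
y=S_\beta(u),\quad \xi=-\beta(y),\quad m=\beta'(y),\quad L=A+m,\quad e=y-S(u). \tag{2.3}
$$

The maximum norm estimate below is classical; compare [11, 13].

**Lemma 2.2**

(i) *We have $\|e\|_\infty\le2M\sigma$, $\|e\|_V^2\le C\sigma$, $0\le\xi\le M$, $m\le C/\sigma$ and $\xi+m|y|\le C\sigma m$.*

(ii) *Uniformly in $v\in L^2(\Omega)$,*
$$
L^{-1}(v-u)+L^{-1}\big(\Xi(v)+mS(v)\big)=S(v)-y+O(\sigma). \tag{2.4}
$$

*Proof* By concavity there is $k\in[0,2M\sigma]$ with $\beta(-k)=-M$. By (S1), $S(u)-k$ is a subsolution of the penalized equation and $S(u)+\sigma$ is a supersolution. Hence $-k\le e\le\sigma$ and $y\ge-k$, which gives $\xi\le M$ and $m\le C/\sigma$. Testing $Ae=\xi-\Xi(u)$ with $e$ bounds $\|e\|_V$. Concavity gives $\xi\le m(\sigma-y)$, and $|y|\le2M\sigma$ wherever $m>0$. This proves (i).

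For (ii), apply $L^{-1}$ to
$$L(S(v)-y)=v-u+\Xi(v)+mS(v)-(\xi+my)$$
and use (i) and $L^{-1}m\le1$. ∎

In general $\|\nabla e\|$ is much larger than $\sigma$. The next lemma shows that perturbing the control by a multiple of $|\nabla e|$ nevertheless changes the state by only $O(\sigma)$.

**Lemma 2.3** *Let $\ell$ be measurable with $|\ell|\le M|\nabla e|$.*

(i) $\|S(u-\ell)-S(u)\|_\infty+\|S(u-\ell)-S(u)\|_V\le C\sigma$.

(ii) $\|L^{-1}\ell\|_\infty\le C\sigma$.

(iii) *If $\phi\ge0$, $\|\phi\|=1$ and $w=L^{-1}\phi$, then*
$$
\int_\Omega|\nabla e|\,w\le C\sigma,\qquad \int_\Omega|\nabla e||\nabla w|\le C\sigma|\log\sigma|^{1/2}.
$$

*Proof* Put $s=2M\sigma$ and $\Phi_\pm=\pm e-e^2/(2s)\in V\cap H^2(\Omega)$. Then
$$
A\Phi_\pm=(\pm1-e/s)(\xi-\Xi(u))+\frac1s\sum_{i,j}a_{ij}\partial_ie\,\partial_je+\frac{a_0e^2}{2s}.
$$
Since $|e|\le s$, this yields
$$
\frac\gamma s|\nabla e|^2\le A\Phi_++2\Xi(u),\qquad \frac\gamma s|\nabla e|^2\le A\Phi_-+2\xi. \tag{2.5}
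$$
By Young's inequality, $|\ell|\le\frac\gamma{2s}|\nabla e|^2+\frac{M^2s}{2\gamma}$. So the functions $\Psi_\pm=\frac12\Phi_\pm+s+\frac{M^2s}{2\gamma}A^{-1}1$ satisfy
$$
0\le\Psi_\pm\le C\sigma,\qquad |\ell|\le A\Psi_++\Xi(u),\qquad |\ell|\le A\Psi_-+\xi .
$$

(i) We have $A(S(u)+\Psi_+)\ge u-\ell+f$, so $S(u-\ell)\le S(u)+\Psi_+$ by (S1). Likewise $A(S(u-\ell)+\Psi_+)\ge u-\Xi(u)+f$, so
$$S(u-\ell)+\Psi_+\ge S(u-\Xi(u))=S(u).$$
Thus $v=S(u)-S(u-\ell)$ satisfies $\|v\|_\infty\le C\sigma$.

Put $R^2=\|v\|_V^2+(\Xi(u),|v|)$. Complementarity gives $a(v,v)+(\Xi(u),|v|)\le(\ell,v)$, whence $R^2\le C\|v\nabla e\|$. Testing the first inequality in (2.5) with $v^2$ gives
$$
\frac\gamma s\|v\nabla e\|^2\le C\|v\nabla e\|\,\|v\|_V+C\sigma\|v\|^2+C\sigma(\Xi(u),|v|).
$$
Therefore $\|v\nabla e\|\le C\sigma R$, and so $R\le C\sigma$.

(ii) Since $\xi\le C\sigma m$, we have $L(\Psi_-+C\sigma)\ge|\ell|$. The comparison principle gives the claim.

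(iii) Test the second inequality in (2.5) with $w\ge0$. By (2.1),
$$
\frac\gamma s\int_\Omega w|\nabla e|^2\le(\Phi_-,A^*w)+C\sigma\|mw\|_{L^1}\le C\sigma .
$$
Together with $\|e\|_V^2\le C\sigma$, this shows $\int(w+\sigma)|\nabla e|^2\le C\sigma^2$. Testing $Lw=\phi$ with $\log(1+w/\sigma)$ shows $\int|\nabla w|^2/(w+\sigma)\le C|\log\sigma|$. Both claims follow by the Cauchy–Schwarz inequality. ∎

## 3 The optimal control problem

A *stationary point* of the penalized problem is a tuple $(y,u,\xi,p,\lambda)$ with $p\in V$ and

$$
y=S_\beta(u),\quad \xi=-\beta(y),\quad y-\lambda+A^*p=y_d,\quad \lambda=-\beta'(y)p,\quad u=P(p/\nu). \tag{3.1}
$$

This is system (3.6) of [6]. A *reference point* is a tuple $(\bar y,\bar u,\bar\xi,\bar p,\bar\lambda)$ with $\bar p\in V\cap L^\infty(\Omega)$, $\bar\lambda\in V^*$ and

$$
\begin{gathered}
\bar y=S(\bar u),\quad \bar\xi=\Xi(\bar u),\quad \bar y-\bar\lambda+A^*\bar p=y_d,\quad \bar u=P(\bar p/\nu),\\
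\bar p\,\bar\xi=0,\qquad \bar\lambda=0\ \text{ as a distribution on }\Omega^+:=\{\bar y>0\}.
\end{gathered} \tag{3.2}
$$

The limits in [6, Theorem 3.4] are reference points, as the following quantitative observation shows.

**Proposition 3.1** *Stationary points whose controls lie in a bounded subset of $L^2(\Omega)$ satisfy*
$$
\|p\|_V+\|p\|_\infty+\|u\|_\infty\le C,\qquad (|p|,\Xi(u))+(|\lambda|,S(u))\le C\sigma .
$$
*Every such sequence with $\sigma\to0$ has a subsequence for which $u\to\bar u$ in $L^2$, $y\to\bar y$ in $V\cap L^\infty$ and $p\rightharpoonup\bar p$ in $V$, and the limit is a reference point.*

*Proof* The inequality $a(y,y)\le(u+f-\beta(0),y)$ bounds $y$ in $V$. Then (L) bounds $p$, and the projection formula bounds $u$ in $L^\infty$. Since $|p|\le (L^*)^{-1}|y_d-y|$, the second estimate follows from (2.4) with $v=u$. The convergence follows from compactness, the projection formula and Lemma 2.2. The second estimate gives $\bar p\bar\xi=0$. By uniform convergence, $\lambda$ eventually vanishes on each compact subset of $\Omega^+$. ∎

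We now fix a reference point and write $\delta y=y-\bar y$, $\delta u=u-\bar u$, and so on. For a vector field $X$ we put $D_X=X\cdot\nabla$.

**Assumption 3.2** (Source condition) There are $X\in C_c^2(\Omega)^n$, $q\in V$ and $\kappa\in L^2(\Omega)$ such that
$$
\bar p=D_X\bar y+q,\qquad \bar\lambda=D_X\bar\xi+\kappa,\qquad |q|\le C\bar y,\qquad |\kappa|\le C\bar\xi .
$$
Here $D_X\bar\xi$ is a distributional derivative.

For $X=0$ this is a two-sided form of the compatibility conditions in [8] and [2, Theorem 3.3]. The field $X$ allows $\bar p$ to have a kink at the free boundary. It is useful because the pair $(D_Xy,D_X\xi)$ obeys the same linear relation as $(p,\lambda)$, namely $D_X\xi=-\beta'(y)D_Xy$. Subtracting such a term is familiar from the relation between shape and material derivatives [14].

For $v\in V\cap H^2(\Omega)$, $h\in L^2(\Omega)$ and $w\in V$ define
$$
\mathcal G(v,h;w)=(h-Av,\operatorname{div}(Xw))-a(w,D_Xv)-(v,w). \tag{3.3}
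$$
For smooth $w$, write $(Av,\operatorname{div}(Xw))=a(v,D_Xw)+a(v,w\operatorname{div}X)$. The second derivatives in $a(v,D_Xw)+a(w,D_Xv)$ combine to $\sum\int a_{ij}D_X(\partial_jv\,\partial_iw)$, as in Rellich's identity. Integrating by parts gives
$$
\begin{gathered}
\mathcal G(v,h;w)=\int_\Omega B\nabla v\cdot\nabla w+(h,D_Xw)+\mathcal G_0(v,h;w),\\
|\mathcal G_0(v,h;w)|\le C\int_\Omega\big((|\nabla v|+|v|+|h|)|w|+|v||\nabla w|\big).
\end{gathered} \tag{3.4}
$$
The bounded matrix field $B$ is linear in $(X,\nabla X)$, with coefficients built from $a_{ij}$, $\nabla a_{ij}$ and $b_i$. Hence $\mathcal G$ extends continuously to $V\times L^2(\Omega)\times V$. We set
$$
Q(h)=\nu\|h\|^2-(h,D_Xz)-\mathcal G(z,h;z),\qquad z=S'(\bar u;h).
$$

**Definition 3.3** The reference point is *nondegenerate* if $h=0$ for every $(h,r)\in L^2(\Omega)\times V$ which, with $z=S'(\bar u;h)$, solves
$$
\begin{gathered}
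h=P'\big(\bar p/\nu;(D_Xz+r)/\nu\big),\qquad Q(h)=0,\\
r\bar\xi=0,\qquad a(w,r)=\mathcal G(z,h;w)\quad\forall w\in C_c^\infty(\Omega^+).
\end{gathered} \tag{3.5}
$$

This is a homogeneous linearized optimality system. The definition imposes no sign on $Q$, so it is not restricted to minimizers.

Let $j(u)=J(S(u),u)$. For $y=S(u)$ and $\xi=\Xi(u)$, the equations (3.2) give the usual expansion (compare [2, Lemma 3.1])
$$
j(u)-j(\bar u)=\tfrac12\|\delta y\|^2+\tfrac\nu2\|\delta u\|^2+(\nu\bar u-\bar p,\delta u)+\langle\bar\lambda,\delta y\rangle-(\bar p,\delta\xi). \tag{3.6}
$$

**Lemma 3.4** *Let Assumption 3.2 hold. The reference point is nondegenerate if $X=0$. It is also nondegenerate if $j(u)\ge j(\bar u)+c\|u-\bar u\|^2$ for all $u\in U_{ad}$ near $\bar u$.*

*Proof* If $X=0$, then $Q(h)=\nu\|h\|^2+\|z\|^2$, which proves the first claim.

Now let $h$ solve (3.5). Then $h=0$ where $\nu\bar u\ne\bar p$, $h\ge0$ where $\bar u=u_a$, and $h\le0$ where $\bar u=u_b$. Put $u=P(\bar u+\tau h)$, $y=S(u)$ and $\xi=\Xi(u)$. Then $(\nu\bar u-\bar p,\delta u)=0$, and $\delta u/\tau\to h$ in $L^2$ as $\tau\downarrow0$. Since $\xi\nabla y=\bar\xi\nabla\bar y=0$, the source condition gives
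$$
\langle\bar\lambda,\delta y\rangle-(\bar p,\delta\xi)=(\delta\xi,D_X\delta y)+(\kappa-\bar\xi\operatorname{div}X,y)-(q,\xi).
$$
From (3.3) and $A\delta y=\delta u+\delta\xi$ we get
$$
\|\delta y\|^2+2(\delta\xi,D_X\delta y)=-\mathcal G(\delta y,\delta u;\delta y)-(\delta u,D_X\delta y)-(\delta\xi,\delta y\operatorname{div}X).
$$
The terms displaying $\kappa$, $q$ or $\operatorname{div}X$ are bounded by a multiple of
$$(\bar\xi,y)+(\xi,\bar y)=(\delta u,\delta y)-a(\delta y,\delta y),$$
which is $o(\tau^2)$ by (S2). Thus (3.6) becomes $j(u)-j(\bar u)=\frac{\tau^2}2Q(h)+o(\tau^2)$. Quadratic growth and $Q(h)=0$ force $h=0$. ∎

Our main result is the following.

**Theorem 3.5** *Let the reference point satisfy Assumption 3.2. Put $\rho=\sigma$ if $X=0$, and $\rho=\sigma|\log\sigma|^{1/2}$ otherwise.*

(i) *We have $\bar p=0$ a.e. on $\{\bar y=0\}$, and $\langle\bar\lambda,w\rangle=0$ for all $w\in V$ with $w\bar\xi=0$. In particular, the strong stationarity conditions (3.4), (3.5) of [6] hold. Along every sequence of stationary points with $\sigma\to0$ and $u\to\bar u$ in $L^2(\Omega)$,*
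$$p\to\bar p\ \text{ strongly in }V,\qquad \lambda\to\bar\lambda\ \text{ strongly in }V^*.$$

(ii) *If the reference point is also nondegenerate, there are $\eta,C>0$ such that every stationary point with $\sigma+\|u-\bar u\|\le\eta$ satisfies*
$$
\|y-\bar y\|_\infty+\|p-\bar p-D_X(y-\bar y)\|\le C\rho, \tag{3.7}
$$
$$
\|y-\bar y\|_V+\|u-\bar u\|+\|p-\bar p\|\le C\big(\|S_\beta(\bar u)-\bar y\|_V+\rho\big). \tag{3.8}
$$
*If $X=0$, then moreover $\|u-\bar u\|+\|p-\bar p\|\le C\sigma$.*

*Proof* Consider a stationary point with $\|\delta u\|\le1$, and use the notation (2.3). By Proposition 3.1, the lemmas of Sect. 2 apply with a fixed $M$.

*Step 1: Splitting the error.* We separate the part of the control error caused by $\nabla e$. Define
$$
h=P\big((p-D_Xe)/\nu\big)-\bar u,\qquad \ell=\delta u-h,\qquad d=S(u)-\bar y,\qquad t=\|h\|.
$$
Then $\delta y=e+d$ and $|\ell|\le|X||\nabla e|/\nu$. In particular $t\le\|\delta u\|+C\sqrt\sigma$. Since $u-\ell=\bar u+h$, Lemmas 2.2(i) and 2.3(i) give
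$$
\|d-(S(\bar u+h)-\bar y)\|_{V\cap L^\infty}\le C\sigma,\qquad \|d\|_V+\|\delta y\|_\infty\le C(t+\sigma). \tag{3.9}
$$

*Step 2: The linearization error.* Put $z=L^{-1}h$ and $E=L^{-1}(\bar\xi+m\bar y)\ge0$. We have $L^{-1}\ell=O(\sigma)$ by Lemma 2.3(ii), and $y=S(\bar u+h)+O(\sigma)$ by Step 1. So (2.4) with $v=\bar u$ reads
$$
z=S(\bar u+h)-\bar y+E+O(\sigma). \tag{3.10}
$$
With $v=\bar u+2h$ it gives $z\le S(\bar u+2h)-S(\bar u+h)+C\sigma$. Consequently
$$
0\le E\le S(\bar u+2h)-2S(\bar u+h)+S(\bar u)+C\sigma\le C(t+\sigma). \tag{3.11}
$$
This step and its use in Step 5 are a penalized form of the convexity and energy arguments of Christof and G. Wachsmuth [3, 4].

*Step 3: The corrected adjoint error.* Let $r=\delta p-D_X\delta y\in V$. Then $p=D_Xy+q+r$, and hence
$$\delta\lambda=D_X\delta\xi-m(q+r)-\kappa.$$
We insert this and $\delta\xi=A\delta y-\delta u$ into $A^*\delta p=\delta\lambda-\delta y$, and find
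$$
\langle L^*r,w\rangle=\mathcal G(\delta y,\delta u;w)-(mq+\kappa,w)\qquad\forall w\in V. \tag{3.12}
$$
Write $r=r_1+r_2$, where $L^*r_1=\mathcal G(d,h;\cdot)$. Coercivity and (3.9) give
$$
\|r_1\|_V^2+(mr_1,r_1)\le C(t+\sigma)^2. \tag{3.13}
$$
To estimate $r_2$, take $\phi\ge0$ with $\|\phi\|=1$ and let $w=L^{-1}\phi$. Then
$$(r_2,\phi)=\mathcal G(e,\ell;w)-(mq+\kappa,w).$$
By (3.4) and Lemma 2.3(iii),
$$
|\mathcal G(e,\ell;w)|\le C\rho. \tag{3.14}
$$
The source condition and (2.1) give $|(mq+\kappa,w)|\le C(LE,w)=C(E,L^*w)\le C\|E\|$. Thus
$$
\|r_2\|\le C(\rho+\|E\|). \tag{3.15}
$$

*Step 4: Proof of (i).* A function in $V$ has zero gradient a.e. on its zero set. The first two assertions therefore follow from the source condition, and they imply $\langle\bar\lambda,\bar p\rangle=0$.

If $\sigma\to0$ and $u\to\bar u$, then $t\to0$. Steps 1–3 show that $\delta p=D_X\delta y+r\to0$ in $L^2$, and hence weakly in $V$. Moreover,
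$$
a(p,p)\le(y_d-y,p)\to(y_d-\bar y,\bar p)=a(\bar p,\bar p).
$$
By coercivity, $p\to\bar p$ in $V$. The adjoint equation then gives $\lambda\to\bar\lambda$ in $V^*$.

*Step 5: The bound $t\le C\rho$.* Suppose that this bound fails for every choice of $\eta$ and $C$. Then there is a sequence of stationary points with $\sigma\to0$, $u\to\bar u$ and $\rho/t\to0$. By Step 1, $t\to0$. Along a subsequence, $h/t\rightharpoonup h_0$ in $L^2$ and $r_1/t\rightharpoonup r_0$ in $V$.

Let $z_0=S'(\bar u;h_0)$. Since $h/t\to h_0$ in $V^*$, (S2) gives $(S(\bar u+kh)-\bar y)/t\to kz_0$ in $V$ for $k=1,2$. By (3.9)–(3.11) and (3.15), $d/t\to z_0$ in $V$, and in $L^2$ we have
$$
E/t\to0,\qquad r_2/t\to0,\qquad z/t\to z_0 .
$$
Because $a(z,z)\le(h,z)$ and $a(z_0,z_0)=(h_0,z_0)$, the last convergence even holds in $V$.

By the definition of $h$,
$$h=P\big((\bar p+D_Xd+r)/\nu\big)-P(\bar p/\nu).$$
Here $(D_Xd+r)/t\to\pi_0:=D_Xz_0+r_0$ in $L^2$. The map $P$ is Lipschitz and directionally differentiable on $L^2$, so $h/t\to h_0=P'(\bar p/\nu;\pi_0/\nu)$ strongly. In particular $\|h_0\|=1$.

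At almost every point $h_0$ equals $0$ or $\pi_0/\nu$, so $\nu\|h_0\|^2=(\pi_0,h_0)$. Dividing $(r_1,h)=\langle L^*r_1,z\rangle=\mathcal G(d,h;z)$ by $t^2$ and passing to the limit gives $(r_0,h_0)=\mathcal G(z_0,h_0;z_0)$. These two identities say that $Q(h_0)=0$.

For $w\in C_c^\infty(\Omega^+)$ we eventually have $mw=0$. Hence $a(w,r_0)=\mathcal G(z_0,h_0;w)$. Finally, $\xi^2\le C\sigma m$ and $\delta\xi\to0$ in $V^*$, so (3.13) gives
$$
(\bar\xi,|r_1|)\le C\sqrt\sigma\,(mr_1,r_1)^{1/2}+\|\delta\xi\|_{V^*}\|r_1\|_V=o(t).
$$
Thus $r_0\bar\xi=0$. The pair $(h_0,r_0)$ solves (3.5) with $h_0\neq0$, which contradicts nondegeneracy.

*Step 6: Proof of (ii).* Estimate (3.7) follows from Step 5 together with (3.9), (3.11), (3.13) and (3.15). Let $\hat y=S_\beta(\bar u)$. Then $\|y-\hat y\|_\infty\le C\rho$, and monotonicity of $\beta$ gives
$$\|y-\hat y\|_V^2\le C(\delta u,y-\hat y)\le C\rho\|\delta u\|.$$
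By (3.7),
$$
\nu\|\delta u\|\le\|\delta p\|\le C(\|\delta y\|_V+\rho)\le C\big(\|\hat y-\bar y\|_V+\rho+\sqrt{\rho\|\delta u\|}\big).
$$
Young's inequality yields (3.8). For $X=0$ the last assertion follows directly from (3.7). ∎

*Remark 3.6* Suppose that $\beta(0)=0$, as for both global smoothings, and that $\bar\xi\neq0$. Then $\xi\le my^-\le C|\delta y|/\sigma$. Since $\xi\to\bar\xi$ in $V^*$, we obtain $\|y-\bar y\|_{L^1}\ge c\sigma$ whenever $\sigma+\|\delta u\|$ is small. The state estimate is therefore optimal for $X=0$, and optimal up to the factor $|\log\sigma|^{1/2}$ otherwise. We do not know whether this factor can be removed under Assumption 3.2 and nondegeneracy alone.

## 4 Regular free boundaries

Put $\Omega^0=\Omega\setminus\Omega^+$ and $\Gamma=\Omega\cap\partial\Omega^+$.

**Assumption 4.1**

(i) $\Gamma$ is a nonempty compact $C^3$ hypersurface without boundary, and $\Omega^+$ lies on one side of it only. On that side, near and up to $\Gamma$, the function $\bar y$ is $C^4$ and $\bar p$ is $C^3$.

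(ii) $y_d\in L^\infty(\Omega)$. Near $\Omega^0$ we have $-(\bar u+f)=F$, where $F$ is Lipschitz on $\overline\Omega$ and $\min F>0$.

(iii) At points of $\Omega^+$ near $\partial\Omega$ we have $|\bar p|+\operatorname{dist}(\cdot,\partial\Omega)^2\le C\bar y$.

Condition (iii) is void if $\bar y$ vanishes near $\partial\Omega$. Let $N$ be the unit normal of $\Gamma$ pointing into $\Omega^+$, and put $a_{NN}=\sum a_{ij}N_iN_j$.

**Lemma 4.2** *Assumption 4.1 implies Assumption 3.2, with $X$ supported arbitrarily close to $\Gamma$. Moreover,*
$$
\bar y\ge c\operatorname{dist}(\cdot,\partial\Omega^+)^2\quad\text{in }\Omega^+. \tag{4.1}
$$

*Proof* We have $\bar\xi=F\chi_{\Omega^0}$, and hence $\bar p=0$ on $\Omega^0$. Both $\bar y$ and $\nabla\bar y$ vanish on $\Gamma$. The state equation therefore gives the one-sided Hessian $\nabla^2\bar y=k\,N\otimes N$ on $\Gamma$, where $k=\partial_N^2\bar y\in C^2(\Gamma)$ and $k\,a_{NN}=F>0$. With Assumption 4.1(iii) this proves (4.1).

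Choose $X\in C_c^2(\Omega)^n$ supported near $\Gamma$ with $X=k^{-1}(\partial_N\bar p)N$ on $\Gamma$. Then $q=\bar p-D_X\bar y$ vanishes on $\Omega^0$, and $q=\partial_Nq=0$ on $\Gamma$. Hence $|q|\le C\operatorname{dist}(\cdot,\Gamma)^2\le C\bar y$ near $\Gamma$ in $\Omega^+$. Elsewhere $|q|\le C\bar y$ follows from boundedness and Assumption 4.1(iii).

Computing the jumps across $\Gamma$, we find
$$
\begin{aligned}
\bar\lambda&=-y_d\chi_{\Omega^0}-a_{NN}\,\partial_N\bar p\;\mathcal H^{n-1}|_\Gamma,\\
D_X\bar\xi&=(D_XF)\chi_{\Omega^0}-F\,(X\cdot N)\,\mathcal H^{n-1}|_\Gamma .
\end{aligned}
$$
The surface terms agree. So $\kappa=-(y_d+D_XF)\chi_{\Omega^0}$, and $|\kappa|\le C\bar\xi$. ∎

We fix such a field $X$. If $u_a$ and $u_b$ are nonzero constants, possibly infinite, we put $c_0=\min(1,|u_a|,|u_b|)$ and take the support of $X$ so small that $|\bar p|\le\nu c_0/2$ on it.

**Theorem 4.3** *Let Assumption 4.1 hold, and let the reference point be nondegenerate, for instance a local minimizer with quadratic growth. The following holds for all stationary points with $\sigma+\|u-\bar u\|$ sufficiently small.*

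(i) *In addition to (3.7),*
$$
\begin{aligned}
\|u-\bar u\|+\|p-\bar p\|+\|y-\bar y\|_V&\le C\sigma^{3/4},\\
\|p-\bar p\|_V+\|\lambda-\bar\lambda\|_{V^*}+\|\xi-\bar\xi\|+\|y-\bar y\|_{H^2}&\le C\sigma^{1/4}.
\end{aligned}
$$

(ii) *If $\partial_N\bar p\not\equiv0$ on $\Gamma$, then $\|p-\bar p\|\ge c\sigma^{3/4}$ and $\|p-\bar p\|_V\ge c\sigma^{1/4}$. If in addition $u_a<0<u_b$ are constants, then $\|u-\bar u\|\ge c\sigma^{3/4}$.*

(iii) *If $a_{ij}\in C^{1,1}(\overline\Omega)$ and $u_a,u_b$ are nonzero constants, possibly infinite, then (3.7) holds with $\rho=\sigma$.*

*Proof* (i) Definition 2.1 implies
$$
(\beta(s_1)-\beta(s_2))(s_1-s_2)\ge c\sigma|\beta(s_1)-\beta(s_2)|^2\quad\text{whenever }\beta(s_1),\beta(s_2)\ge-C. \tag{4.2}
$$
Define $\psi$ by $\beta(\psi)=-F$. Concavity gives $|\psi|\le C\sigma$ and $F\le\beta'(\psi)(\sigma-\psi)$. Hence $\beta'(\psi)\ge c/\sigma$ and $|\nabla\psi|\le C\sigma$. With $\zeta=\min(1,\operatorname{dist}(\cdot,\partial\Omega)/\sqrt\sigma)$ we get $\|\zeta\psi\|_V^2\le C\sigma^{3/2}$.

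Let $\hat y=S_\beta(\bar u)$, $\hat\xi=-\beta(\hat y)$ and $\hat e=\hat y-\bar y$. Then
$$
a(\hat e,\hat e-\zeta\psi)=\int_\Omega(\hat\xi-\bar\xi)(\hat e-\zeta\psi).
$$
By (4.1), the set $T=\{\zeta<1\}\cup\{0<\bar y<C\sigma\}$ has measure $O(\sqrt\sigma)$. We bound the integrand on three sets.

* On $T$ it is at most $C\sigma$.
* On $\Omega^+\setminus T$ it vanishes, if the constant in the definition of $T$ is large enough.
* On $\Omega^0\setminus T$ it equals $-(\beta(\hat y)-\beta(\psi))(\hat y-\psi)\le-c\sigma|\hat\xi-\bar\xi|^2$.

It follows that
$$
\|\hat e\|_V^2+\sigma\|\hat\xi-\bar\xi\|^2\le C\sigma^{3/2}.
$$
With (3.8) this proves the first estimate.

Testing the equation for $y-\hat y$ with $y-\hat y$ and using (4.2) gives $c\sigma\|\xi-\hat\xi\|^2\le(\delta u,y-\hat y)\le C\sigma^{3/2}$. This bounds $\|\delta\xi\|$, and elliptic regularity then bounds $\|\delta y\|_{H^2}$.

On $\{m>0\}$ we have $|q|\le C\bar y\le C\rho$, so $(mq,q)\le C\rho^2/\sigma$. Testing (3.12) with $r$ and using $\|r\|\le C\rho$ yields
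$$\|r\|_V^2\le C(\sigma^{3/2}+\rho^2/\sigma+\rho)\le C\sigma|\log\sigma|.$$
The remaining bounds follow from $\delta p=D_X\delta y+r$ and the adjoint equation.

(ii) Choose $x_0\in\Gamma$ with $\partial_N\bar p(x_0)\ne0$. For small $s>0$ put
$$\Delta_sv=v(\cdot+sN(x_0))-2v+v(\cdot-sN(x_0)).$$
Let $T_s$ consist of the points of a small fixed ball about $x_0$ that lie within distance $s/4$ of $\Gamma$. Near $x_0$, the function $\bar p$ is a nonvanishing Lipschitz function times the positive part of the signed distance to $\Gamma$. Hence $|\Delta_s\bar p|\ge cs$ on $T_s$, and $\|\Delta_s\bar p\|_{L^2(T_s)}\ge cs^{3/2}$.

On a strip of width $C\sqrt\sigma$ about $\Gamma$, the $L^2$ norm of $\bar p$ is $O(\sigma^{3/4})$. By (i), the same holds for $p$. Also $|A^*p|\le C(1+|p|/\sigma)$. Interior $H^2$ estimates on balls of radius comparable to $\sqrt\sigma$ therefore bound the $L^2$ norm of $\nabla^2p$ on $\{\operatorname{dist}(\cdot,\Gamma)<\sqrt\sigma\}$ by $C\sigma^{-1/4}$. For $2s\le\sqrt\sigma$ we obtain
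$$
\|\Delta_s\delta p\|_{L^2(T_s)}\ge cs^{3/2}-Cs^2\sigma^{-1/4}.
$$
Taking $s$ to be a small fixed multiple of $\sqrt\sigma$ makes the right-hand side at least $c\sigma^{3/4}$. The left-hand side is at most $4\|\delta p\|$ and at most $2s\|\nabla\delta p\|$, with both norms taken over a neighborhood of $\Gamma$. This proves the bounds for $p$. If $u_a<0<u_b$, then $|\delta u|\ge c|\delta p|$ near $\Gamma$, because $\bar p$ is small there and $p$ is uniformly bounded.

(iii) See the Appendix. ∎

## 5 Examples

In all examples $A=-\Delta$, $\nu=1$ and $U_{ad}=L^2(\Omega)$. In each case $\bar u$ is the unique global minimizer. By [6, Theorem 3.1], stationary points for the penalties of [6] with $u\to\bar u$ therefore exist.

*Example 5.1* (The test problem of [6]) In [6, Example 5.1] the data are
$$f=-\Delta y^\dagger-y^\dagger-\xi^\dagger,\qquad y_d=y^\dagger+\xi^\dagger-\Delta y^\dagger,$$
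with nonnegative $y^\dagger\in V\cap W^{2,\infty}(\Omega)$ and $\xi^\dagger\in L^\infty(\Omega)\setminus\{0\}$ satisfying $y^\dagger\xi^\dagger=0$. The biactive set has positive measure.

A reference point is given by $\bar y=\bar u=\bar p=y^\dagger$ and $\bar\xi=-\bar\lambda=\xi^\dagger$. By (3.6),
$$j(u)-j(\bar u)=\tfrac12\|\delta y-\delta u\|^2+\|\nabla\delta y\|^2.$$
The source condition holds with $X=0$, $q=\bar y$ and $\kappa=-\bar\xi$. Lemma 3.4 and Theorem 3.5 give
$$\|y-\bar y\|_\infty+\|u-\bar u\|\le C\sigma .$$
By (2.2), this is $O(\alpha)$ if $\varepsilon\le4\alpha$, and $O(\alpha^{1/2})$ for $\max^g_\varepsilon$ with fixed $\varepsilon$. These are the two orders observed in [6, Fig. 8]. By Remark 3.6 they are exact for the global smoothing.

*Example 5.2* (A regular free boundary) Let $\Omega$ contain the closed unit ball, and let $g=1-|x|^2$. Put
$$
\bar y=(g^+)^2,\qquad \bar u=\bar p=-g^+,\qquad \bar\xi=8\chi_{\{g\le0\}},
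$$
$$
f=-\Delta\bar y-\bar\xi-\bar u,\qquad y_d=\bar y-2n\chi_{\{g>0\}} .
$$
Then $\bar\lambda=2\mathcal H^{n-1}|_\Gamma\ge0$ and $\bar p\le0$, so (3.6) gives global quadratic growth. All parts of Theorem 4.3 apply. The control error has exact order $\sigma^{3/4}$. If $\beta(0)=0$, the state error has exact order $\sigma$.

*Example 5.3* (The source condition cannot be dropped) This example is in line with the sharpness observed in [13]. On $\Omega=(-1,1)$ let
$$
\bar y=x^2(1-x^2),\quad \bar u=\bar p=x^2-|x|,\quad \bar\xi=0,\quad f=-\bar y''-\bar u,\quad y_d=\bar y-2 .
$$
Then $\bar\lambda$ is twice the Dirac measure at $0$, and (3.6) gives global quadratic growth. We use $\max^g_\varepsilon$ with $\varepsilon/\alpha\to0$. We claim that every sequence of stationary points with $\alpha\to0$ and $u\to\bar u$ satisfies
$$
\liminf\ \alpha^{-1/2}\mu>0,\qquad \mu:=\min(\|\delta y\|,\|\delta u\|).
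$$

Suppose instead that $\mu=o(\sqrt\alpha)$ along a subsequence. By Lemma 2.2 and (2.1), $y\to\bar y$ in $C^1(\overline\Omega)$, and $p=u$ is uniformly Lipschitz. Also $\lambda\to\bar\lambda$ in the sense of distributions. Hence $\{y<0\}$ is eventually nonempty, and the smallest interval $I=[-b,b]$ containing it satisfies $b\to0$.

Outside $I$ we have $-\delta y''=\delta p$ and $\delta p''=\delta y$. Equivalence of norms on the solution space of this system gives $|\delta y|+|\delta y'|+|\delta p|\le C\mu$ there. Since $y$ vanishes at an endpoint of $I$, we get $b^2\le C\mu$. On $I$ we have $|p|+|\delta p|\le C(\mu+b)$. Integrating $-\delta y''=\delta p+\xi$ now shows
$$\int_I\xi\le C\mu,\qquad \|\delta y'\|_\infty\le C\mu.$$

Suppose that $y(0)\le-\theta\alpha$ along a further subsequence, for some $\theta>0$. Then eventually $y\le-\theta\alpha/2$ and $\xi\ge\theta/4$ for $|x|\le\sqrt{\theta\alpha}/2$. This contradicts $\int_I\xi=o(\sqrt\alpha)$. So $y(0)\ge-o(\alpha)$.

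At the endpoint where $y=0$ we now have $b^2/2\le o(\alpha)+C\mu b$, whence $b=o(\sqrt\alpha)$. But then $\|\lambda\|_{L^1}\le Cb(\mu+b)/\alpha\to0$, although $\bar\lambda\neq0$. This proves the claim.

## Appendix

*Proof of Theorem 4.3(iii)* We keep the notation from the proof of Theorem 3.5 and put $\tau=\sigma+t$. It suffices to improve (3.14) to
$$
|\mathcal G(e,\ell;w)|\le C\sigma^{3/4}\tau^{1/4}. \tag{A.1}
$$
Indeed, the right-hand side is $o(t)$ whenever $\sigma/t\to0$. Step 5 then gives $t\le C\sigma$, and (3.7) follows with $\rho=\sigma$. By Theorem 4.3(i) and (3.9), we already know that $\|e\|_V+\|\delta p\|\le C\sigma^{3/4}$.

*Approximation of $w$.* The boundary of $\Omega^+$ consists of $\Gamma$ and of whole components of $\partial\Omega$. Hence the solution $\bar w\in H_0^1(\Omega^+)$ of $A\bar w=\phi$ satisfies $\|\bar w\|_{H^2(\Omega^+)}\le C$. We extend it by zero.

By (3.9) and (4.1), $m=0$ at all points of $\Omega^+$ whose distance from $\partial\Omega^+$ is at least $R=C\sqrt\tau$. Let $\zeta$ be a cutoff function supported in this set, equal to $1$ where the distance exceeds $2R$, with $|\nabla\zeta|\le C/R$. The Poincaré and trace inequalities in the boundary strip give $\|(1-\zeta)\bar w\|_V^2\le CR$.

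Put $v=w-\zeta\bar w\in V\cap L^\infty(\Omega)$ and $Z^2=\|v\|_V^2+(mv,v)$. Since $m\zeta=0$, Green's formula in $\Omega^+$ gives
$$
cZ^2\le a((1-\zeta)\bar w,v)+(\phi,v)-a(\bar w,v)\le C\big(\tau^{1/4}Z+\|v\|_{L^2(\Omega^0)}+\|v\|_{L^2(\Gamma)}\big).
$$
Next we test $LE\ge\bar\xi$ with $v^2/(E+\tau)$. Young's inequality absorbs all terms containing $\nabla E$ into the negative quadratic one, and we obtain $\int\bar\xi v^2/(E+\tau)\le CZ^2$. Since $E\le C\tau$ and $\bar\xi\ge c$ on $\Omega^0$, it follows that $\|v\|_{L^2(\Omega^0)}\le C\sqrt\tau\,Z$. The multiplicative trace inequality then gives $\|v\|_{L^2(\Gamma)}\le C\tau^{1/4}Z$. Hence $Z\le C\tau^{1/4}$, and
$$
\|w-\bar w\|_V\le C\tau^{1/4}. \tag{A.2}
$$

*Linearization of $\ell$.* On $[-c_0,c_0]$ the map $P$ is affine with slope $\theta\in\{0,1\}$. So $\ell'=\ell-\theta D_Xe/\nu$ vanishes unless $|\delta p|+|D_Xe|>\nu c_0/2$. We have $|e|\le C\sigma$ and $|Ae|\le M$. The interior gradient estimate on balls of radius $\sqrt\sigma$ therefore gives $|D_Xe|\le C\sqrt\sigma$. Thus $|\ell'|\le C\sqrt\sigma\,(|\delta p|+|D_Xe|)$, and $\|\ell'\|\le C\sigma^{5/4}$.

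*Conclusion.* The matrix field $\tilde B=B+\theta\,X\otimes X/\nu$ is Lipschitz, because $a_{ij}\in C^{1,1}$. By (3.4), Lemma 2.3(iii) and the bound for $\ell'$,
$$
|\mathcal G(e,\ell;w)|\le C\sigma+\Big|\int_{\Omega^+}\tilde B\nabla e\cdot\nabla\bar w\Big|+C\|e\|_V\|w-\bar w\|_V .
$$
Integration by parts bounds the middle term by $C\|e\|_\infty\|\bar w\|_{H^2(\Omega^+)}\le C\sigma$. By (A.2), the last term is at most $C\sigma^{3/4}\tau^{1/4}$. This proves (A.1). ∎

## References

1. Alphonse, A., Wachsmuth, G.: Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029
2. Christof, C., Wachsmuth, G.: On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065
3. Christof, C., Wachsmuth, G.: Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control. arXiv:2112.12018
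4. Christof, C., Wachsmuth, G.: Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems. arXiv:2308.15289
5. Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman, Boston (1985)
6. Hintermüller, M., Kopacka, I.: A smooth penalty approach and a nonlinear multigrid algorithm for elliptic MPECs. Comput. Optim. Appl. **50**, 111–145 (2011)
7. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. SIAM, Philadelphia (2000)
8. Kunisch, K., Wachsmuth, D.: Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. ESAIM Control Optim. Calc. Var. **18**, 520–547 (2012)
9. Luft, D., Schulz, V.H., Welker, K.: Efficient techniques for shape optimization with variational inequalities using adjoints. arXiv:1904.08650
10. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
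11. Nochetto, R.H.: Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries. Numer. Math. **54**, 243–255 (1988)
12. Rauls, A.-T., Wachsmuth, G.: Generalized derivatives for the solution operator of the obstacle problem. arXiv:1806.05052
13. Schiela, A., Wachsmuth, D.: Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. ESAIM Math. Model. Numer. Anal. **47**, 771–787 (2013)
14. Sokołowski, J., Zolésio, J.-P.: Introduction to Shape Optimization. Springer, Berlin (1992)
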